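\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\U}{\mathcal U}
\newcommand{\cN}{\mathcal N}
\newcommand{\mO}{\mathcal O}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\res}{res}

\title{Universality Without Adaptivity: One Predetermined Schedule\\
for Smooth Minimax Problems and Their Direct Sums}
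\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
First-order methods for nonconvex minimax problems are tuned to the player
whose problem is convex, concave, or Kurdyka--\L{}ojasiewicz (K\L{}). We ask
whether a method whose coefficients and output rule are fixed in advance can
serve all of these classes. Such a method would also solve every direct sum of
problems from different classes without knowing the decomposition, a setting
in which trying each tuning and keeping the best gives no guarantee. We
construct such a method. It reaches mean-square residual $\epsilon^2$ with
$\tO(\epsilon^{-8})$ gradients, evaluated in $\tO(\epsilon^{-4})$ parallel
rounds, independently of the dimension. The main tool is a selection theorem:
predetermined linear combinations of gradients can nearly match the better of
two given points for any smooth function. We also show that the two players
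cannot use the same update rule. Every symmetric method needs
$\Omega(\epsilon^{-(n-1)})$ queries on well-conditioned nonconvex-strongly
concave problems with $n$ variables per player. In particular, the universal
rate stated by Zheng, So, and Li for doubly smoothed optimistic gradients with
symmetric parameters does not hold.
\end{abstract}

\noindent\textbf{Keywords:} Smooth Minimax Optimization, Universal Methods,
Predetermined Step Sizes

\section{Introduction}\label{sec:intro}
We consider the problem
\begin{equation}\label{eq:P}
\min_{x\in\X}\max_{y\in\Y} f(x,y), \tag{P}
\end{equation}
where $f$ has a Lipschitz gradient and $\X\subseteq\R^n$, $\Y\subseteq\R^d$ are
nonempty, convex, and compact. Without further structure, finding an
approximate stationary point takes exponentially many queries \cite{BCCH}.
Polynomial rates are known when one player's problem is well behaved. Zheng,
So, and Li \cite{ZSL} list five such classes: convex-concave (C-C),
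nonconvex-concave (NC-C), convex-nonconcave (C-NC), and the two classes NC-K\L{}
and K\L{}-NC defined by a one-sided K\L{} inequality. Sharp rates are now
available for some individual classes \cite{PL,PZL}. The goal in \cite{ZSL} is
different: one step-size schedule should work for all five. For this purpose
they propose Doubly Smoothed Optimistic Gradient Descent Ascent (DS-OGDA), with
the same parameters for both players.

If the method may compare residuals, that goal is easy to reach. One runs a
method in which $x$ moves slowly, runs its mirror image, and keeps the better
point. A method that makes no comparison has an additional property. It is
built from gradients, projections, and predetermined linear combinations, and
these operations commute with direct sums. If its output is nearly stationary
in mean square on each class, then the same is true for
\[
f(x,y)=f_1(x_1,y_1)+f_2(x_2,y_2),\qquad f_1\ \text{NC-C},\quad f_2\ \text{C-NC},
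\]
even when nobody knows which coordinates or subspaces belong to which summand.
Such a sum need not satisfy any one-sided condition. Keeping the better of two
runs does not help, since each run may fail on one summand. To our knowledge,
no dimension-free polynomial bound was known for these problems, even for
adaptive methods. This leads to our question:
\begin{center}
\emph{Is there one method, fixed before the problem is seen, whose output is\\
nearly stationary on all five classes, and hence on all of their direct sums?}
\end{center}

We show that there is, and that it has to differ from DS-OGDA.
\begin{enumerate}[label=(\roman*)]
\item Given two points $a,b$ and a smooth function $M$, a predetermined linear
gradient method returns a point whose expected value is at most
$\min\{M(a),M(b)\}+\nu$, using $\mO(\nu^{-4})$ gradients
(Theorem~\ref{thm:select}). It uses no function value, norm, or comparison.
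\item A predetermined method solves all five classes and their direct sums with
$\tO(\epsilon^{-8})$ gradients (Theorem~\ref{thm:main}). It needs only the
smoothness constant and a budget.
\item No method that updates both players by the same rule has a dimension-free
polynomial rate, however adaptive it is (Theorem~\ref{thm:sym}). Thus
\cite[Theorem 2.1(i)]{ZSL} does not hold as stated, and
Proposition~\ref{prop:cycle} gives an explicit counterexample for its
parameters. With unequal constant parameters, DS-OGDA still fails to be locally
stable on some instance (Theorem~\ref{thm:const}).
\end{enumerate}
Table~\ref{tab} summarizes the comparison. We do not claim that the exponent
$8$ is optimal.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|c|c}
\hline
\textbf{Methods} & \textbf{The five classes} & \textbf{Their direct sums}\\
\hline
Two tuned runs and a comparison & $\mO(\epsilon^{-4})$ \cite{ZZSBL} & no guarantee\\
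Any symmetric rule (\textbf{Theorem \ref{thm:sym}}) &
$\Omega(\epsilon^{-(n-1)})$ & $\Omega(\epsilon^{-(n-1)})$\\
Constant multistep rule (\textbf{Theorem \ref{thm:const}}) & not stable & not stable\\
Predetermined schedule (\textbf{Theorem \ref{thm:main}}) &
$\tO(\epsilon^{-8})$ & $\tO(\epsilon^{-8})$\\
\hline
\end{tabular}
\caption{Gradient complexity of game stationarity when the class is unknown.}
\label{tab}
\end{table}

The selection method joins $a$ and $b$ by a chain of points and springs and
slowly weakens the springs. Such chains are used to find transition paths in
chemistry \cite{JMJ}. Our key inequality is a discrete form of the
equipartition of energy in phase transitions \cite{Modica}. We prove it by
shifting the chain, a device also used for spatially coupled recursions
\cite{YJNP}. The function $M$ is a difference of two saddle envelopes
\cite{GLWM}, modeled on the D-gap function \cite{YTF}. The candidates $a,b$ come
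from the double smoothing of \cite{ZZSBL}, and their analysis adapts the
Lyapunov function and error bound of \cite{ZXSL,LZS,ZZSBL}.

The closest negative result is due to Anagnostides et al.\ \cite{APSY}. They
observed that symmetric dynamics stay on the diagonal of an antisymmetric game,
and deduced that such dynamics cannot solve general instances of \eqref{eq:P}
in polynomial time unless $\mathrm{PPAD}=\mathrm P$. An antisymmetric NC-C game
is C-C, so their instances do not apply here. We combine the diagonal argument
with an encoding of vector fields related to those used for coupled constraints
\cite{DSZ,BCCF}. Shugart and Altschuler \cite{SA} showed that symmetric methods
are strictly slower on convex-concave quadratics. Theorem~\ref{thm:const} is
related to the known need for unequal step sizes in gradient descent ascent
\cite{LFDJ}, and its proof is a real-root argument of a kind familiar from
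control theory \cite{YBL}.

\medskip
\noindent\textbf{Notation.}
Norms are Euclidean, and $\cN_\X(x)$ is the normal cone of $\X$ at $x$. We write
$u=(x,y)$, $\U=\X\times\Y$, $G=(G_x,G_y)=(\nabla_xf,-\nabla_yf)$,
$D=\diam(\U)$, and $\Delta=\max_\U f-\min_\U f$. A function is $\ell$-smooth if
its gradient is $\ell$-Lipschitz. The symbol $\tO$ hides one logarithmic factor.

\medskip
\noindent\textbf{Organization.}
Section~\ref{sec:main} describes the method and states its guarantees, which
are proved in Section~\ref{sec:proof}. Section~\ref{sec:neg} contains the
negative results, and Section~\ref{sec:end} lists what remains open.

\section{Main Results}\label{sec:main}
The following assumption is in force throughout.

\begin{assumption}\label{ass:smooth}
The function $f$ is continuously differentiable and $L$-smooth on $\U$. The
constant $L$ and a point $u^0\in\U$ are given.
\end{assumption}

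\begin{definition}[Predetermined method]\label{def:pre}
A predetermined method is a finite list of instructions that starts from $u^0$.
Each instruction forms a linear combination of earlier vectors of one player,
projects an earlier vector onto $\X$ or $\Y$, or evaluates $G$ at an earlier
feasible pair. One pair is designated as the output. The list, its scalar
coefficients, and the designation may depend on $L$, on a budget, and on random
bits, but on nothing else.
\end{definition}

\subsection{The Method}
Fix an integer budget $K\ge2$ and put $N=K^2$. Algorithm~\ref{alg:select} is the
selection step. It applies to any $\ell$-smooth function $M$ on a Euclidean
space, given approximate gradients $\hat\nabla M$. The tridiagonal matrix of the
system \eqref{eq:step} depends only on $t$ and $K$. Solving the system is
therefore a predetermined linear combination.

\begin{algorithm}[ht]
\caption{$\textsc{Select}(M,\ell,a,b)$}\label{alg:select}
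\begin{algorithmic}
\STATE Set $w_j=a+\frac{j}{N+1}(b-a)$ for $j=1,\dots,N$.
\FOR{$t=K,K+1,\dots,N$}
\STATE With $k_t=\frac{4N^3}{t(t+1)}$, $w_0^+=a$, and $w_{N+1}^+=b$, replace
$(w_j)_{j=1}^N$ by the solution of
\begin{equation}\label{eq:step}
2(w_j^+-w_j)+k_t\,(2w_j^+-w_{j-1}^+-w_{j+1}^+)=-\ell^{-1}\hat\nabla M(w_j),
\qquad j=1,\dots,N.
\end{equation}
\ENDFOR
\STATE Return $w_j$, with $j$ uniform in $\{1,\dots,N\}$.
\end{algorithmic}
\end{algorithm}

To apply it to \eqref{eq:P}, we need a smooth measure of stationarity whose
gradient a predetermined method can compute. We use the doubly regularized
function of \cite{ZZSBL,ZSL} with two mirror-image parameter choices,
$(r_x^1,r_y^1)=(2L,4L)$ and $(r_x^2,r_y^2)=(4L,2L)$. For $i\in\{1,2\}$ and
$w=(z,v)\in\R^{n+d}$, let
\[
F_i(x,y;w)=f(x,y)+\frac{r_x^i}{2}\|x-z\|^2-\frac{r_y^i}{2}\|y-v\|^2 .
\]
This function is strongly convex in $x$ and strongly concave in $y$ on $\U$. Let
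$\bar u_i(w)=(\bar x_i,\bar y_i)$ be its saddle point and $P_i(w)$ its saddle
value. Our merit function is
\[
M=P_2-P_1 .
\]
Put $R_i=\mathrm{diag}(r_x^iI,r_y^iI)$ and
$\Pi_{i,w}(u)=\proj_\U(w-R_i^{-1}G(u))$. Let $\hat u_i(w)=(\hat x_i,\hat y_i)$ be
the result of applying $\Pi_{i,w}$ to $u^0$ exactly
$J=\lceil2\log_2K\rceil$ times. We set
\[
\hat\nabla P_i(w)=\big(r_x^i(z-\hat x_i),\ r_y^i(\hat y_i-v)\big),\qquad
\hat\nabla M=\hat\nabla P_2-\hat\nabla P_1 .
\]

\begin{algorithm}[ht]
\caption{Double smoothing with predetermined selection}\label{alg:main}
\begin{algorithmic}
\STATE Set $(\beta_x^1,\beta_y^1)=(\frac1{8K},\frac18)$ and
$(\beta_x^2,\beta_y^2)=(\frac18,\frac1{8K})$.
\FOR{$i=1,2$}
\STATE Starting from $w^0=u^0$, compute $w^t=(z^t,v^t)$ for $t\le N$ by
\STATE \quad $z^{t+1}=z^t+\beta_x^i(\hat x_i(w^t)-z^t)$,\qquad
$v^{t+1}=v^t+\beta_y^i(\hat y_i(w^t)-v^t)$.
\STATE Set $a_i=w^t$, with $t$ uniform in $\{0,\dots,N-1\}$.
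\ENDFOR
\STATE Set $w=\textsc{Select}(M,24L,a_1,a_2)$ and return $\hat u=\hat u_1(w)$.
\end{algorithmic}
\end{algorithm}

The three random indices in Algorithm~\ref{alg:main} are independent and can be
drawn in advance, so the method is predetermined. It uses $\mO(K^4\log K)$
gradients and projections. The $N$ gradients in \eqref{eq:step} can be computed
in parallel, which leaves $\mO(K^2\log K)$ sequential rounds.

\subsection{Convergence Results}
\begin{definition}[Stationarity]
For $u\in\U$, let $\res_x(u)=\dist(0,G_x(u)+\cN_\X(x))$,
$\res_y(u)=\dist(0,G_y(u)+\cN_\Y(y))$, and
$\res(u)^2=\res_x(u)^2+\res_y(u)^2$. We call $u$ an $\epsilon$-game stationary
point ($\epsilon$-GS) if $\res(u)\le\epsilon$.
\end{definition}

This agrees with the notion in \cite{ZSL} up to a factor $\sqrt2$. One
structural condition covers all five classes.

\begin{assumption}[One-sided dominance with constant $C$]\label{ass:dom}
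At least one of the following holds:
\begin{enumerate}[label=(\roman*)]
\item $\max_{y'\in\Y}f(x,y')-f(x,y)\le C\res_y(x,y)$ for all $(x,y)\in\U$;
\item $f(x,y)-\min_{x'\in\X}f(x',y)\le C\res_x(x,y)$ for all $(x,y)\in\U$.
\end{enumerate}
\end{assumption}

\begin{remark}
Concavity in $y$ gives (i) with $C=\diam(\Y)$. The K\L{} condition of
\cite{ZSL} reads $(\max_{y'}f(x,y')-f(x,y))^\theta\le\res_y(x,y)/\tau$ with
$\theta\in(0,1)$. It gives (i) with $C=\Delta^{1-\theta}/\tau$, because the gap
is at most $\Delta$. The primal conditions give (ii) in the same way.
\end{remark}

\begin{definition}[Direct sum]
Problem \eqref{eq:P} is the direct sum of problems $(f_s,\X_s,\Y_s)$,
$s=1,\dots,m$, if, in some orthonormal coordinates on $\R^n$ and on $\R^d$, we
have $\X=\prod_s\X_s$, $\Y=\prod_s\Y_s$, and $f(x,y)=\sum_sf_s(x_s,y_s)$.
\end{definition}

\begin{theorem}[Universal predetermined method]\label{thm:main}
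Let \eqref{eq:P} be a direct sum of $m\ge1$ problems that satisfy
Assumption~\ref{ass:dom} with constants $C_1,\dots,C_m$, where the dominant
player may vary with the summand. Put $C^2=\sum_sC_s^2$. Then the output of
Algorithm~\ref{alg:main} satisfies
\[
\E\,\res(\hat u)^2\le\frac{10^5\,L\,(\Delta+LC^2+LD^2)}{K}.
\]
Consequently, $\tO(\epsilon^{-8})$ gradients in $\tO(\epsilon^{-4})$ rounds give
$\E\res(\hat u)^2\le\epsilon^2$.
\end{theorem}

The method is given neither the decomposition nor the classes of the summands.
If every summand is NC-C or C-NC, then one can take $C\le D$, whatever the value
of $m$. The proof rests on the next result, which assumes no convexity.

\begin{theorem}[Selection without comparison]\label{thm:select}
Let $M$ be $\ell$-smooth on a Euclidean space, and suppose that
$\|\hat\nabla M-\nabla M\|\le\ell\delta$ everywhere. For all $a,b$, the output
$w$ of Algorithm~\ref{alg:select} satisfies
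\[
\E\,M(w)\le\min\{M(a),M(b)\}
+\frac{2|M(a)-M(b)|+9\ell\|a-b\|^2}{K}+\frac32K^2\ell\delta^2 .
\]
\end{theorem}

\begin{remark}
Suppose that $M=\sum_{s=1}^mM_s$ along an unknown orthogonal decomposition and
that $\delta=0$. Theorem~\ref{thm:select} then applies to each summand, and the
leading term becomes $\sum_s\min\{M_s(a),M_s(b)\}$. One run thus competes with
all $2^m$ recombinations of $a$ and $b$.
\end{remark}

\section{Proof of Main Results}\label{sec:proof}
Section~\ref{sec:sel} proves Theorem~\ref{thm:select}. Section~\ref{sec:cand}
shows that one of the two candidates has small merit, and
Section~\ref{sec:univ} combines these facts.

\subsection{Proof of the Selection Result}\label{sec:sel}
Dividing $M$ by $\ell$, we assume $\ell=1$. Let $M_\star=\min\{M(a),M(b)\}$. For a
chain $W=(w_1,\dots,w_N)$ with fixed ends $w_0=a$ and $w_{N+1}=b$, write
$l_j=w_{j+1}-w_j$ and
\[
V(W)=\sum_{j=1}^N\big(M(w_j)-M_\star\big),\qquad
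S(W)=\sum_{j=0}^N\|l_j\|^2,\qquad E_k=V+\frac k2S .
\]
The function $V$ is $1$-smooth, and $S$ is a convex quadratic. We must bound
$V/N$ at the final chain. The difficulty is that $E_k$ may have many poor
stationary points. The next lemma shows that, at all of them, the springs hold
roughly half of the energy or more. Weakening the springs therefore always makes
progress.

\begin{lemma}[Equipartition inequality]\label{lem:equi}
For every chain $W$ and every $k\ge0$,
\[
V(W)\le\frac k2S(W)+N\|\nabla E_k(W)\|\sqrt{S(W)}+\frac N2S(W).
\]
\end{lemma}

\begin{proof}
Reversing the chain if necessary, assume $M_\star=M(a)$. Fix
$j\in\{1,\dots,N\}$. Delete $w_j$ and insert a copy of $a$ at the front, which
gives
\[
W+h=(a,w_1,\dots,w_{j-1},w_{j+1},\dots,w_N).
\]
Here $h_i=-l_{i-1}$ for $1\le i\le j$, and $h_i=0$ for all other
$i\in\{0,\dots,N+1\}$. Hence $\|h\|^2\le S(W)$. Since
$V(W+h)-V(W)=M_\star-M(w_j)$, smoothness yields
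\[
\ip{\nabla V(W)}{h}\le M_\star-M(w_j)+\tfrac12S(W).
\]
The new chain has a zero link at the front, and $l_{j-1},l_j$ are merged. Thus
$S(W+h)-S(W)=2\ip{l_{j-1}}{l_j}$. Expanding the quadratic $S$ and keeping only
the term $i=j$ of the remainder, we get
\[
\ip{\nabla S(W)}{h}=2\ip{l_{j-1}}{l_j}-\sum_{i=0}^N\|h_{i+1}-h_i\|^2
\le2\ip{l_{j-1}}{l_j}-\|l_{j-1}\|^2\le\|l_j\|^2 .
\]
Together, these estimates give
\[
-\|\nabla E_k(W)\|\sqrt{S(W)}\le\ip{\nabla E_k(W)}{h}
\le M_\star-M(w_j)+\tfrac12S(W)+\tfrac k2\|l_j\|^2 .
\]
Summing over $j$ proves the lemma.
\end{proof}

\begin{lemma}[Descent estimate]\label{lem:desc}
If $W^+$ is obtained from $W$ by \eqref{eq:step} with stiffness $k$, then
\[
E_k(W^+)\le E_k(W)-\tfrac1{10}\|\nabla E_k(W^+)\|^2+\tfrac32N\delta^2 .
\]
\end{lemma}

\begin{proof}
Put $h=W^+-W$. Equation \eqref{eq:step} reads
$2h+\frac k2\nabla S(W^+)+\nabla V(W)+e=0$, where $\|e\|^2\le N\delta^2$. By
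smoothness of $V$ and convexity of $S$,
\[
E_k(W^+)-E_k(W)\le\ip{\nabla V(W)+\tfrac k2\nabla S(W^+)}{h}+\tfrac12\|h\|^2
=-\tfrac32\|h\|^2-\ip eh\le-\|h\|^2+\tfrac12\|e\|^2 .
\]
Also $\nabla E_k(W^+)=\nabla V(W^+)-\nabla V(W)-2h-e$, so
$\|\nabla E_k(W^+)\|^2\le(3\|h\|+\|e\|)^2\le10(\|h\|^2+\|e\|^2)$. Eliminating
$\|h\|^2$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
Let $W^t$ be the chain after step $t$, and let $W^{K-1}$ be the initial chain.
Define $A_t=E_{k_{t+1}}(W^t)$. For $K\le t\le N$, define also
\[
B_t=\frac{k_t}2S(W^t),\qquad\rho_t=\|\nabla E_{k_t}(W^t)\|,\qquad
\Gamma_t=\frac{2B_t}{t+2}+\frac{\rho_t^2}{10}.
\]
Since $k_{t+1}/k_t=t/(t+2)$, we have $A_t=E_{k_t}(W^t)-2B_t/(t+2)$.
Lemma~\ref{lem:desc} therefore gives
\begin{equation}\label{eq:drop}
A_t\le A_{t-1}-\Gamma_t+\tfrac32N\delta^2 .
\end{equation}
Next apply Lemma~\ref{lem:equi} with $S(W^t)=2B_t/k_t$, followed by Young's
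inequality:
\[
V(W^t)\le B_t+\frac{t+2}{10}\rho_t^2+\Big(\frac{5N^2}{t+2}+N\Big)\frac{B_t}{k_t}
\le\Big(1+\frac{2t}N\Big)B_t+\frac{t+2}{10}\rho_t^2 .
\]
The second step uses the formula for $k_t$ and $t+1\le2N$. It follows that
$A_t\le V(W^t)+B_t\le c_t\Gamma_t$, where $c_t=(1+t/N)(t+2)$. Substituting
$\Gamma_t\ge A_t/c_t$ into \eqref{eq:drop}, we obtain
\begin{equation}\label{eq:rec}
A_t\le\Big(1-\frac1{1+c_t}\Big)\Big(A_{t-1}+\frac32N\delta^2\Big).
\end{equation}
Because $\frac1{1+c_t}\ge\frac{1-t/N}{t+3}\ge\frac1{t+3}-\frac1N$, we have
\[
\prod_{t=K}^N\Big(1-\frac1{1+c_t}\Big)
\le\exp\Big(1-\log\frac{N+4}{K+3}\Big)=\frac{\mathrm e\,(K+3)}{K^2+4}\le\frac4K .
\]
On the segment $[a,b]$, the function $M$ exceeds its linear interpolant by at
most $\|a-b\|^2/8$. Moreover, $S(W^{K-1})=\|a-b\|^2/(N+1)$ and $k_K\le4N^2$.
Hence
\[
A_{K-1}\le N\Big(\tfrac12|M(a)-M(b)|+\tfrac{17}8\|a-b\|^2\Big).
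\]
Finally, $\E M(w)-M_\star=V(W^N)/N\le A_N/N$. Iterating \eqref{eq:rec} over its
at most $N$ steps completes the proof.
\end{proof}

\subsection{Proof for One-Sided Problems}\label{sec:cand}
From now on $M=P_2-P_1$ and $\delta_0=D/K^2$. The following lemma uses only
Assumption~\ref{ass:smooth} and is proved in Appendix~\ref{app}.

\begin{lemma}[Properties of the merit function]\label{lem:env}
For $i\in\{1,2\}$ and all $w=(z,v)\in\R^{n+d}$:
\begin{enumerate}[label=(\roman*)]
\item $\|\hat u_i(w)-\bar u_i(w)\|\le\delta_0$;
\item $P_i$ is $12L$-smooth, with
$\nabla P_i(w)=\big(r_x^i(z-\bar x_i),\,r_y^i(\bar y_i-v)\big)$;
\item $\frac L3\|\bar u_i(w)-w\|^2\le M(w)\le3L\|\bar u_i(w)-w\|^2$;
\item $\res(\hat u_1(w))^2\le96LM(w)+72L^2\delta_0^2$.
\end{enumerate}
\end{lemma}

\begin{proposition}[One candidate is good]\label{prop:cand}
Under Assumption~\ref{ass:dom}(i),
\[
\E\,M(a_1)\le\frac{96\Delta+768LC^2+96LD^2}{K}.
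\]
Under Assumption~\ref{ass:dom}(ii), the same bound holds for $a_2$.
\end{proposition}

\begin{proof}
Exchanging the players and replacing $f$ by $-f$ exchanges the two runs and
preserves $M$. It thus suffices to treat case (i). Dividing $f$ by $L$ leaves
$C$ and the iterates unchanged, so we assume $L=1$. Define
\[
\phi(x)=\max_{y\in\Y}f(x,y),\qquad
Q(z)=\min_{x\in\X}\{\phi(x)+\|x-z\|^2\},\qquad\Phi(w)=2Q(z)-P_1(w).
\]
We have $P_1\le Q$, and hence $\Phi\ge Q\ge\min_\U f$. Since $w^0\in\U$, we also
have $Q(z^0)\le\max_\U f$ and $P_1(w^0)\ge\min_\U f$. Therefore
$\Phi(w^0)-\inf\Phi\le2\Delta$.

The updates are convex combinations within $\X$ and within $\Y$, so all iterates
lie in $\U$. Fix an iterate $w=(z,v)$ and write $\bar u_1(w)=(\bar x,\bar y)$.
Let $x^\star$ attain $Q(z)$, and set
\[
\xi=\bar x-z,\qquad\omega=\bar y-v,\qquad e=\bar x-x^\star .
\]
The functions $g=f(\cdot,\bar y)+\|\cdot-z\|^2$ and
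$\tilde g=\phi+\|\cdot-z\|^2\ge g$ are $1$-strongly convex on $\X$. Their
minimizers are $\bar x$ and $x^\star$, respectively. Hence
\[
\tilde g(\bar x)\ge\tilde g(x^\star)+\tfrac12\|e\|^2
\ge g(x^\star)+\tfrac12\|e\|^2\ge g(\bar x)+\|e\|^2 .
\]
The optimality of $\bar y$ gives $\res_y(\bar x,\bar y)\le4\|\omega\|$, so
\begin{equation}\label{eq:eb}
\|e\|^2\le\phi(\bar x)-f(\bar x,\bar y)\le4C\|\omega\| .
\end{equation}

Now consider any step $h=(h_z,h_v)$. Using $x^\star$ as a trial point for
$Q(z+h_z)$, and Lemma~\ref{lem:env}(ii) for $P_1$, we find
\begin{equation}\label{eq:Phi}
\Phi(w+h)-\Phi(w)\le\ip{4e-2\xi}{h_z}-4\ip\omega{h_v}+8\|h\|^2 .
\end{equation}
Put $\beta=1/(8K)$. At the exact step $h^\circ=(\beta\xi,\omega/8)$, the
right-hand side of \eqref{eq:Phi} is at most
\begin{align*}
-\beta\|\xi\|^2+4\beta\|e\|\|\xi\|-\tfrac38\|\omega\|^2
&\le-\tfrac\beta2\|\xi\|^2+32\beta C\|\omega\|-\tfrac38\|\omega\|^2\\
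&\le-\tfrac\beta2\big(\|\xi\|^2+\|\omega\|^2\big)+1024\beta^2C^2,
\end{align*}
by \eqref{eq:eb} and Young's inequality. The actual step $h$ satisfies
$\|h-h^\circ\|\le\delta_0/8$. Both steps have norm at most $D/8$, and
$\|(4e-2\xi,-4\omega)\|\le8D$. Replacing $h^\circ$ by $h$ thus adds at most
$2D\delta_0$ to the bound. Summing over the $N$ steps and dividing by
$N\beta/2$, we obtain
\[
\frac1N\sum_{t=0}^{N-1}\|\bar u_1(w^t)-w^t\|^2
\le\frac{32\Delta+256C^2+32D^2}{K}.
\]
Lemma~\ref{lem:env}(iii) now gives the claim.
\end{proof}

\subsection{Proof of the Universal Result}\label{sec:univ}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that $m=1$. By Lemma~\ref{lem:env}(i) and (ii), the function $M$
is $24L$-smooth and $\|\hat\nabla M-\nabla M\|\le8L\delta_0$. Thus
Theorem~\ref{thm:select} applies with $\ell=24L$ and $\delta=\delta_0/3$. Both
candidates lie in $\U$, so $\|a_1-a_2\|\le D$, and Lemma~\ref{lem:env}(iii) gives
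$0\le M(a_i)\le3LD^2$. Consequently,
\[
\E[M(w)\mid a_1,a_2]\le\min\{M(a_1),M(a_2)\}+\frac{(6+216+4)LD^2}{K}.
\]
Taking expectations and using Proposition~\ref{prop:cand} and
Lemma~\ref{lem:env}(iv), we get
\[
\E\res(\hat u)^2\le\frac{96L\,(96\Delta+768LC^2+322LD^2)+72L^2D^2}{K}
\le\frac{10^5L(\Delta+LC^2+LD^2)}K .
\]

Now let $m$ be arbitrary. Each instruction in Definition~\ref{def:pre} commutes
with orthogonal changes of coordinates on $\R^n$ and $\R^d$. In the coordinates
of the direct sum, it acts on each block separately. By induction on the
instructions, block $s$ of $\hat u$ is the output of Algorithm~\ref{alg:main} on
$(f_s,\X_s,\Y_s)$, with the same $L$, $K$, and random indices. Each summand
inherits Assumption~\ref{ass:smooth}, so the bound for $m=1$ applies to it. The
quantities $\res^2$, $\Delta$, $C^2$, and $D^2$ are additive over the summands.
Adding the $m$ bounds finishes the proof.
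\end{proof}

\section{Limitations of Existing Algorithms}\label{sec:neg}
Algorithm~\ref{alg:main} departs from the universal version of DS-OGDA in three
ways. It treats the players differently, it is not a constant recursion with one
gradient per step, and its output index is random. We show that each departure
is needed.

Suppose that $\X=\Y$ and $x^0=y^0$. We call a method \emph{symmetric} if its
query points satisfy
\[
x^{t+1}=\mathcal A_t\big(x^0,G_x(u^0),\dots,G_x(u^t)\big),\qquad
y^{t+1}=\mathcal A_t\big(y^0,G_y(u^0),\dots,G_y(u^t)\big)
\]
for a common map $\mathcal A_t$ with values in $\X$. This map may be nonlinear,
random, and chosen in view of all values and gradients seen so far. DS-OGDA with
equal parameters for both players is symmetric.

\begin{theorem}[Lower bound for symmetric methods]\label{thm:sym}
Fix $n\ge2$ and $\X=\Y=[0,1]^n$. There is $c_n>0$ such that, for all small
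$\epsilon>0$ and every symmetric method, the following holds. For some $f$ that
is $1$-smooth and $\frac15$-strongly concave in $y$, with $\Delta=\mO(n)$, the
expected number of queries up to the first $\epsilon$-GS is at least
$c_n\epsilon^{-(n-1)}$.
\end{theorem}

\begin{proof}
We use two known results.
\begin{enumerate}[label=(\alph*)]
\item (Wells \cite{Wells}; see also \cite{LeG}.) Values $\varphi(u)$ and
gradients $g(u)$ prescribed on a closed subset of a Euclidean space extend to a
$\Lambda$-smooth function on that space if, for all $u,u'$ in the subset,
\[
\varphi(u')\le\varphi(u)+\tfrac12\ip{g(u)+g(u')}{u'-u}
+\tfrac\Lambda4\|u-u'\|^2-\tfrac1{4\Lambda}\|g(u)-g(u')\|^2 .
\]
\item (Chen and Teng \cite[Theorem 2.2]{CT}.) Call
$\lambda:\{1,\dots,R\}^n\to\{0,\pm e_1,\dots,\pm e_n\}$ a Brouwer function if
$p+\lambda(p)$ always lies in the grid and no two points at
$\ell_\infty$-distance $1$ have opposite nonzero values. There is a constant $c$
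such that, for large $R$, any randomized algorithm needs at least
$(R/c^n)^{n-1}$ expected queries to find a zero of some Brouwer function.
\end{enumerate}

Let $H:\X\to\R^n$ be any $\frac15$-Lipschitz map. At each diagonal point
$(x,x)$, prescribe the value $0$ and the gradient $(H(x),-H(x))$. The inner
product in (a) vanishes, so the condition holds with $\Lambda=\frac15$. Let
$\tilde f$ be an extension, and set
\[
f(x,y)=\tilde f(x,y)-\tfrac15\|x-y\|^2 .
\]
Then $f$ is $1$-smooth and $\frac15$-strongly concave in $y$. Moreover,
$f(x,x)=0$ and $G(x,x)=(H(x),H(x))$. By induction, a symmetric method has
$x^t=y^t$ for all $t$ and observes only the vectors $H(x^t)$.

Take $R=\lfloor1/(20n\epsilon)\rfloor$. Extend a Brouwer function $\lambda$
multilinearly to each grid cell. The extension is $2\sqrt n$-Lipschitz, so
\[
H(x)=-\frac{\lambda(\mathbf 1+(R-1)x)}{10\sqrt n\,R}
\]
is $\frac15$-Lipschitz. Since $\|H\|\le1$, we have $\Delta=\mO(n)$. The boundary
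condition on $\lambda$ places $-H(x)$ in the tangent cone of $\X$ at $x$. Hence
$\res(x,x)\ge\|H(x)\|$. If a cell has no zero among its corners, its labels
cannot cancel, and $\|\lambda\|_1=1$ throughout that cell. At the corresponding
points, $\|H(x)\|\ge1/(10nR)>\epsilon$.

Each query of the method can be simulated by the $2^n$ queries at the corners of
one cell. At an $\epsilon$-GS, one of these corners is a zero. The claim follows
from (b).
\end{proof}

For $n=6$, this rules out an $\mO(\epsilon^{-4})$ bound for any choice of
symmetric parameters, with a constant that depends on $L$, $D$, and $\Delta$.
For the parameters of \cite{ZSL}, a single polynomial instance suffices. The
primal update of DS-OGDA is
\[
g^t=G_x(u^t)+r(x^t-z^t),\quad
x^{t+1}=\proj_\X\big(x^t-\eta(2g^t-g^{t-1})\big),\quad
z^{t+1}=z^t+\beta(x^t-z^t),
\]
with $u^{-1}=u^0$ and $z^{-1}=z^0=x^0$. The dual update is the same with $G_y$ in
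place of $G_x$. The parameters in \cite[Lemma 3.4]{ZSL} satisfy the hypotheses
below.

\begin{proposition}[DS-OGDA cycles]\label{prop:cycle}
Let $\X=\Y$ be the disc of radius $2$ in $\mathbb C\cong\R^2$. With
$\sigma=10^{-3}$, set
\[
H(x)=-\sigma(\mathrm i+1-|x|^2)\,x,\qquad f(x,y)=\ip{H(x)}{x-y}.
\]
This problem is $1$-smooth on $\U$ and NC-C. Suppose that $r\ge1$,
$\eta,\beta>0$, and $\beta+2\eta r\le1$. Then symmetric DS-OGDA started at
$x^0=y^0=1$ has $\res_y(u^t)\ge0.4\sigma$ for all $t$.
\end{proposition}

\begin{proof}
On the disc, $H$ and its first two derivatives have norms at most $7\sigma$,
$14\sigma$, and $12\sigma$. Thus $\|\nabla^2f\|\le90\sigma$ on $\U$. The function
$f$ is affine in $y$. As before, $x^t=y^t$ and $G_x(u^t)=G_y(u^t)=H(x^t)$.

We study the recursion without projection and show by induction that it stays
in the interior of the disc. Put $e^t=x^t-z^t$. Then
\[
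e^{t+1}=(1-\beta-2\eta r)e^t+\eta r\,e^{t-1}-\eta\big(2H(x^t)-H(x^{t-1})\big).
\]
As long as $x^0,\dots,x^t$ lie in the disc, this gives
$|e^{t+1}|\le21\sigma/r$ and $\eta|g^t|\le14\sigma$. Define
\[
\mu^t=\frac{\beta(x^t+\eta g^{t-1})+\eta r\,z^t}{\beta+\eta r},\qquad
\gamma=\frac{\beta\eta}{\beta+\eta r}\le\frac12 .
\]
We have $|\mu^s-x^s|\le21\sigma$ for $s\le t+1$, and direct substitution gives
$\mu^{t+1}=\mu^t-\gamma H(x^t)$. Furthermore,
\[
\Big|\ip{-H(x^t)}{\mu^t}-\sigma|x^t|^2(1-|x^t|^2)\Big|\le0.147\sigma .
\]
If $0.5\le|\mu^t|\le0.6$, this inner product is positive, so
$|\mu^{t+1}|\ge|\mu^t|$. If $1.4\le|\mu^t|\le1.5$, it is at most $-\sigma$, so
$|\mu^{t+1}|^2\le|\mu^t|^2-2\gamma\sigma+49\gamma^2\sigma^2\le|\mu^t|^2$. Each
step of $\mu^t$ is shorter than $0.1$, and $|\mu^0-1|\le21\sigma$. Therefore
$0.5\le|\mu^t|\le1.5$ and $0.4\le|x^t|\le1.6$ for all $t$. The projection is
never active, and $\res_y(u^t)=|H(x^t)|\ge\sigma|x^t|$.
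\end{proof}

\begin{remark}
The error-bound constants in \cite[Proposition 3.3]{ZSL} grow at least like
$1/\beta_y$. The descent argument there thus needs $\beta_x\ll\beta_y$, and
making $\beta_x=\beta_y$ small does not provide this. The two results above do
not affect the class-specific nonconvex rates of \cite{ZSL}, which allow unequal
parameters.
\end{remark}

We next allow the players different constants. A \emph{constant multistep rule}
is a recursion
\[
p_x(\mathsf T)x^t=-q_x(\mathsf T)G_x(u^t),\qquad
p_y(\mathsf T)y^t=-q_y(\mathsf T)G_y(u^t),
\]
where $\mathsf T$ is the shift $t\mapsto t+1$. For each player, $p$ and $q$ are
real polynomials with $p$ monic, $p(1)=0$, and $\deg q<\deg p$. Away from the
boundary, DS-OGDA with arbitrary parameters has this form, with
\[
p(\zeta)=(\zeta-1)\big[\zeta(\zeta-1+\beta)+\eta r(2\zeta-1)\big],\qquad
q(\zeta)=\eta(2\zeta-1)(\zeta-1+\beta)
\]
for each player's own $(\eta,r,\beta)$.

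\begin{theorem}[Instability of constant rules]\label{thm:const}
Consider the C-C, NC-C, and C-NC functions
\[
f_0=\tfrac12x^2-\tfrac12y^2,\qquad f_1=-4x^2+3xy-\tfrac12y^2,\qquad
f_2=\tfrac12x^2+3xy+4y^2 .
\]
On at least one of them, any given constant multistep rule has a solution
$u^t=\zeta^tu^0$ with $u^0\ne0$ and $\zeta\ge1$. The critical point $0$ is then
not asymptotically stable.
\end{theorem}

\begin{proof}
For $f=\frac a2x^2+bxy-\frac c2y^2$, such a solution exists whenever
$\zeta\ge1$ is a root of the monic polynomial
$\chi=(p_x+aq_x)(p_y+cq_y)+b^2q_xq_y$. Suppose that the polynomials
$\chi_0,\chi_1,\chi_2$ of the three functions have no such root. Then they are
positive on $[1,\infty)$. In particular, $s_x=q_x/(p_x+q_x)$ and
$s_y=q_y/(p_y+q_y)$ are continuous there, and
\[
\chi_1/\chi_0=1-9s_x(1-s_y),\qquad\chi_2/\chi_0=1-9s_y(1-s_x).
\]
The sum $s_x+s_y$ equals $2$ at $\zeta=1$ and tends to $0$ at infinity, so it
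equals $1$ somewhere. At that point the two ratios are $1-9s_x^2$ and
$1-9s_y^2$. Since $\max\{s_x,s_y\}\ge\frac12$, one of them is negative, a
contradiction.
\end{proof}

\begin{remark}[Randomness is needed]
Take $f(x,y)=sx-x^2/2$ on $\X=[-1,1]$, with $|s|\le2$. The output $x(s)$ of a
deterministic predetermined method is continuous in $s$. If its residual were
always below $\frac12$, then $x(-2)=1$ and $x(2)=-1$. There would be $s_1<s_2$
with $x(s_1)=\frac12$ and $x(s_2)=-\frac12$. The residual at these points is
$|s_i-x(s_i)|$, which forces $s_1>0>s_2$. So no such method achieves accuracy
below $\frac12$ on all of these problems.
\end{remark}

\section{Conclusion}\label{sec:end}
One schedule, fixed in advance, finds approximate stationary points in all five
classes and in their direct sums. Such a schedule cannot be symmetric, and
constant multistep rules are not even locally stable on all of the classes.

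Several questions remain. The candidates cost $\tO(\epsilon^{-4})$ gradients,
while the selection costs $\tO(\epsilon^{-8})$ and stores $\mO(\epsilon^{-4})$
vectors. We do not know whether any of this overhead is necessary. Our proof
also uses compactness to keep the wrongly tuned run bounded, and it leaves
direct sums on unbounded domains open.

\appendix
\section{Proof of Lemma~\ref{lem:env}}\label{app}
(i) The optimality conditions for $F_i$ say that $\bar u_i(w)$ is a fixed point
of $\Pi_{i,w}$. This map is a $\frac12$-contraction of $\U$, because
$\|R_i^{-1}\|\le1/(2L)$. After $J$ steps the error is at most
$2^{-J}D\le\delta_0$.

\medskip\noindent
(ii) We omit the index $i$. Since $\Pi_w(u)$ is $1$-Lipschitz in $w$, its fixed
point is $2$-Lipschitz in $w$. Let $(\bar x,\bar y)$ and $(\bar x',\bar y')$ be
the saddle points for $w$ and $w'$. The saddle inequalities give
\[
F(\bar x',\bar y;w')-F(\bar x',\bar y;w)\le P(w')-P(w)
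\le F(\bar x,\bar y';w')-F(\bar x,\bar y';w).
\]
Both bounds equal $\ip{\nabla_wF(\bar x,\bar y;w)}{w'-w}+\mO(\|w'-w\|^2)$. This
proves the gradient formula. Its Lipschitz constant is at most $4L(1+2)=12L$.

\medskip\noindent
(iii) By exchanging the players, it suffices to treat $i=1$. We suppress $w$ and
note that $F_2(u)-F_1(u)=L\|u-w\|^2$. The function $F_1$ is $L$-strongly convex
in $x$ and $3L$-strongly concave in $y$. Therefore
\begin{align*}
P_2&\ge F_2(\bar x_2,\bar y_1),&
P_1&\le F_1(\bar x_2,\bar y_1)-\tfrac L2\|\bar x_2-\bar x_1\|^2,\\
P_2&\le F_2(\bar x_1,\bar y_2),&
P_1&\ge F_1(\bar x_1,\bar y_2)+\tfrac{3L}2\|\bar y_2-\bar y_1\|^2 .
\end{align*}
Subtract within each line and use
$\|p+q\|^2\le3\|p\|^2+\frac32\|q\|^2$. This yields
\begin{align*}
M/L&\ge\|\bar x_2-z\|^2+\tfrac12\|\bar x_2-\bar x_1\|^2+\|\bar y_1-v\|^2
\ge\tfrac13\|\bar x_1-z\|^2+\|\bar y_1-v\|^2,\\
M/L&\le\|\bar x_1-z\|^2+\|\bar y_2-v\|^2-\tfrac32\|\bar y_2-\bar y_1\|^2
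\le\|\bar x_1-z\|^2+3\|\bar y_1-v\|^2 .
\end{align*}

\noindent
(iv) Write $\hat u=\hat u_1(w)=\Pi_{1,w}(u')$, where $u'$ is the preceding inner
iterate. The contraction property gives $\|\hat u-u'\|\le2\delta_0$. Since
$\cN_\U(\hat u)$ is a product of two cones, the projection gives
$R_1(w-\hat u)-G(u')\in\cN_\U(\hat u)$. Hence
\[
\res(\hat u)\le4L\|\hat u-w\|+L\|\hat u-u'\|
\le4L\|\bar u_1(w)-w\|+6L\delta_0 .
\]
Squaring and applying (iii) proves the claim. \qed

\end{document}
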